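# Automatic Spectral Density Estimation Below the Whittle Variance for Filtered Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed periodogram and the local Whittle estimator share an asymptotic variance that depends only on the spectral density. This article gives a closed-form estimator that can lower this variance although no model is specified. For every weakly dependent series with eight moments, its integrated squared error is asymptotically no larger than that of the best lag window, up to a term $O_P(\log n/n)$. Suppose that the series is a linear filter of smoothness $s>1/2$ applied to noise of shorter memory, which may be nonlinear and multivariate. Then the variance constant is strictly reduced unless the series is Gaussian. For scalar noise with a weakly dependent score we find the exact local minimax risk. The Whittle variance at frequency $\lambda$ is multiplied by $1/J(\lambda)$ for causal filters and by $2/\{1+J(\lambda)\}$ for two-sided filters, where $J\ge1$ is a Fisher information spectrum. The same estimator attains both bounds without knowing the noise law, the smoothness or the type of filter.

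KEY WORDS: Control variates, Fisher information, minimax efficiency, nonlinear time series, spectral density estimation, Whittle likelihood.

## 1 Introduction

Let $X_1,\dots,X_n$ be observed from a centered stationary series with autocovariances $\gamma(j)$ and spectral density
$$f(\lambda)=\frac1{2\pi}\sum_j\gamma(j)e^{-ij\lambda}.$$
The classical estimators of $f$ smooth the periodogram, smooth its logarithm, or maximize a local or penalized Whittle likelihood. Fan and Kreutzberger (1998) compared the three for Gaussian series. They showed that the likelihood removes a factor $\pi^2/6$ from the variance of the smoothed log-periodogram, and arrives at the variance of the smoothed periodogram. We call this common value the Whittle variance.

For Gaussian series it cannot be improved. See Efromovich and Pinsker (1981) and Efromovich (1998) for exact minimax constants, and Golubev, Nussbaum and Zhou (2010) for asymptotic equivalence. Smoothed periodograms keep the same variance for a wide range of nonlinear series (Shao and Wu, 2007; Liu and Wu, 2010). That does not show that they are efficient for such series.

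Gains from non-Gaussianity are well understood when a parametric filter is driven by independent innovations. See Kreiss (1987) and Robinson (2005) for causal models. For models of unknown phase, see Breidt et al. (1991), Gassiat (1993), Zhang, Amari and Cichocki (1999) and Velasco and Lobato (2018). The theory of these methods relies on the model, whereas a smoothed periodogram is used precisely because it needs none.

What, then, replaces the Whittle variance for a non-Gaussian and possibly nonlinear series, and can it be reached without committing to a model? We answer both questions for linear filters of short-memory noise. One estimator has the following properties under integrated squared error.

1. It is asymptotically as good as the best lag window for every series satisfying a weak dependence condition, up to $O_P(\log n/n)$ (Theorem 1).
2. For every non-Gaussian series obtained by filtering noise of shorter memory, it attains a variance constant strictly below Whittle's (Theorem 2). It also does so for smooth increasing nonlinear transforms of Gaussian series (Theorem 3).
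3. For scalar noise with a weakly dependent score, it attains the exact local minimax constant over both causal and two-sided filters. Knowing the law of the noise would not help (Theorem 4).

For independent innovations, the factors $1/J$ and $2/(1+J)$ are those that the parametric theory suggests. The contribution here is the bound for nonlinear noise, where $J$ varies with frequency, and its attainment by an estimator that remains valid outside the model. No innovations, phase or score are estimated.

Several ingredients are borrowed. The estimator is a matrix shrinkage rule in the manner of Efron and Morris (1972), applied on weakly geometric blocks as in Cavalier and Tsybakov (2001). Transforms with zero mean derivative appear in residual augmented least squares (Im and Schmidt, 2008) and orthogonal message passing (Ma and Ping, 2017). Blanchard et al. (2006) use Stein's identity to isolate non-Gaussian components. The lower bound combines the prior of Pinsker (1980) with the van Trees argument of Gill and Levit (1995).

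Section 2 defines the estimator and Section 3 compares it with lag windows. Section 4 states the results, which are proved in Section 5.

## 2 Estimation of spectral density

For jointly stationary centered series $U,V$, put
$$c_{UV}(j)=E\,U_jV_0,\qquad g_{UV}(\lambda)=\sum_jc_{UV}(j)e^{-ij\lambda}.$$
Write $g_U=g_{UU}$, $g=g_X=2\pi f$ and $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h$. At long lags a sample autocovariance has variance about $d_0/n$, where $d_0=\langle g^2\rangle$. This is the integrated form of the Whittle variance.

Suppose that $U_t$ is a function of a few observations near time $t$, and that its gradient has mean zero. To first order, $U$ does not respond on average to the remote coefficients of a linear filter. Its autocovariances at long lags are then negligible. If $U$ is correlated with $X$, its sample autocovariances still share part of the sampling error of those of $X$, and that part can be subtracted. We let a regression find such transforms.

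Let $\mathcal F$ be the linear span of the coordinate maps $x_l$, $l\in\mathbb Z$, and of $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$, where $\omega$ is rational and finitely supported. List these generators as $F_0=x_0,F_1,F_2,\dots$. Repeat entries if necessary, so that for $p\ge1$ the function $F_p$ involves only $x_{-p},\dots,x_p$ and $\sum_l\sup|\partial_lF_p|\le p$. Put $U^p_t=F_p(X_{t+\cdot})$ and
$$D=\lceil\log\log n\rceil,\qquad \mathcal T=\{D+1,\dots,n-D-\lfloor n/D\rfloor\},\qquad N=|\mathcal T|.$$
For $0\le p,q\le D$ and $0\le j\le n/D$, define
$$\hat c_{pq}(j)=\hat c_{qp}(-j)=\frac1N\sum_{t\in\mathcal T}(U^p_{t+j}-\bar U^p)(U^q_t-\bar U^q),$$
where the bars denote means over $\mathcal T$. Collect these in a vector $\hat c(j)$ indexed by the pairs $pq$. With $j_0=\lceil\log n\rceil$, let $\hat\sigma$ be the vector with entries
$$\hat\sigma_{pq}=\sum_{|l|\le j_0}\hat c_{p0}(l)\,\hat c_{q0}(l).$$

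Divide the lags $j\ge j_0$ into blocks $B=[j_i,j_{i+1})$, where $j_{i+1}=j_i+\lceil j_i/D\rceil$. A block is *retained* if
$$B\subset[1,n/D]\quad\text{and}\quad\frac N{|B|}\sum_{j\in B}\hat c_{00}(j)^2>(1+D^{-1})\hat\sigma_{00}.$$
On a retained block set
$$\hat\gamma(j)=\hat c_{00}(j)-\hat\beta_B^T\hat c(j),\qquad 
\hat\beta_B=\Big\{\frac N{|B|}\sum_{j\in B}\hat c(j)\hat c(j)^T+D^{-2}I\Big\}^{-1}\hat\sigma. \tag{2.1}$$
Set $\hat\gamma(j)=0$ on the other blocks, $\hat\gamma(j)=\hat c_{00}(j)$ for $0\le j<j_0$, and $\hat\gamma(-j)=\hat\gamma(j)$. The estimator is
$$\hat f(\lambda)=\frac1{2\pi}\sum_j\hat\gamma(j)e^{-ij\lambda}.$$
Its loss is
$$\ell(\hat f)=2\pi\int_{-\pi}^{\pi}(\hat f-f)^2=\sum_j\{\hat\gamma(j)-\gamma(j)\}^2.$$
Taking the positive part of $\hat f$ can only decrease the loss.

## 3 Comparisons with other methods

Our benchmark is the risk of ideal blockwise smoothing when each autocovariance is observed with variance $d/n$:
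$$R_n(d)=2\sum_B\ \min_{0\le w\le1}\ \sum_{j\in B}\{(1-w)^2\gamma(j)^2+w^2d/n\}. \tag{3.1}$$

Let $w$ be a continuous even lag window with $w\le w(0)=1$ and $|w(x)|\le C/(1+|x|)$. For any bandwidths $h\to0$,
$$R_n(d_0)\le\{1+o(1)\}\sum_j\big[\{1-w(jh)\}^2\gamma(j)^2+w(jh)^2d_0/n\big]. \tag{3.2}$$
Indeed, the weight $\max_{j\in B}w(jh)_+$ on block $B$ does not increase the bias. By dominated convergence it increases the variance by a factor of at most $1+o(1)$. The sum in (3.2) is the usual first-order risk of a smoothed periodogram, so $R_n(d_0)$ is at least as demanding as the ideal bandwidth for any such window.

The results below replace $d_0$ by a smaller constant $d$. Table 1 gives $d/d_0$ for linear processes with positive spectral density and independent innovations. Here $J$ is the variance of the innovation times its Fisher information for location.

**Table 1.** Variance relative to the Whittle variance.

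| Innovations | $J$ | Two-sided filter | Causal filter |
|---|---|---|---|
| Gaussian | 1 | 1 | 1 |
| Logistic | $\pi^2/9$ | 0.954 | 0.912 |
| Laplace | 2 | 0.667 | 0.500 |
| Gamma, shape 3 | 3 | 0.500 | 0.333 |

For comparison, passing from the log-periodogram to the Whittle likelihood gives the factor $6/\pi^2=0.608$. All these comparisons are asymptotic. The value of $D$ was chosen for ease of proof, and we make no claim about finite samples.

## 4 Sampling properties

Let $Z_i$, $i\in\mathbb Z$, be i.i.d. A *shift* is a series $U_t=G(Z_{t+\cdot})$ with finite eighth moment. Let $U_t^{(i)}$ be its value when $Z_i$ is replaced by an independent copy $Z_i'$. Following Wu (2005), put
$$\delta_U(j)=\|U_j-U_j^{(0)}\|_8,\qquad |||U|||=\sum_j\delta_U(j).$$
We use two conditions.

**(i)** $X$ is a centered shift with $\gamma(0)\ge1/L$ and $\sum_j(1+|j|)^\kappa\delta_X(j)\le L$, for some $\kappa\in(0,1]$ and $L<\infty$. The law of $X$ may vary with $n$ if $\kappa$ and $L$ do not.

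**(ii)** $X_t=\sum_ja_j^T\xi_{t-j}$ is not identically zero, where $\xi$ is a centered vector-valued shift and, for some $s>1/2$,
$$\sum_j(1+|j|)^s\delta_\xi(j)<\infty,\qquad \sum_{|j|\ge k}|a_j|^2\le L(1+k)^{-2s}\quad(k\ge0).$$
The filter may vary with $n$ if $L$ is fixed and the filter converges in $\ell^1$ to a limit that gives a nonzero series. The quantities $\rho$ and $d$ below then refer to the limiting series.

Condition (ii) implies (i) for $\kappa<s-1/2$. It covers sums of independent linear processes. It also covers filters of contracting nonlinear autoregressions, and of other noise for which $\delta_\xi$ decays geometrically.

**Theorem 1.** *Under Condition (i),*
$$\ell(\hat f)\le\{1+o_P(1)\}R_n(d_0)+O_P(\log n/n).$$

To describe the gain, let
$$\mathcal U_0=\{F(X)-EF(X):\ F\in\mathcal F,\ E\,\partial_lF(X)=0\text{ for all }l\}.$$
Let $H_t$ be the $L^2$ projection of $X_t$ on the closure of $\mathcal U_0$. This space is invariant under time shifts, so $H$ and $X-H$ are orthogonal stationary series. Hence
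$$g_{HX}=g_H=\rho g\qquad\text{for a function }0\le\rho\le1.$$

A stationary series $\psi_t=\psi(X_{t+\cdot})$ with bounded spectral density is called the *score* of $X$ if
$$E\,\psi_t\Phi(X)=E\,\partial_t\Phi(X) \tag{4.1}$$
for all $t$ and all $C^1$ functions $\Phi$ of finitely many coordinates such that $\Phi$ and $\nabla\Phi$ grow at most linearly. The *information spectrum* is
$$J(\lambda)=g(\lambda)g_\psi(\lambda).$$
Since (4.1) gives $g_{\psi X}=1$, we have $J\ge1$.

**Proposition 1.** *Under Condition (i), $H=0$ if and only if $X$ is Gaussian. If $X$ has a score, then $1-\rho=1/J$.*

Write $r_n=n^{-2s/(2s+1)}$.

**Theorem 2.** *Under Condition (ii),*
$$\ell(\hat f)\le R_n(d)+o_P(r_n) \tag{4.2}$$
*holds with each of the following values of $d$:*

*(a) $d=\langle g^2(1-\rho^2)\rangle$, with no further assumption;*

*(b) $d=\langle 2g^2(1-\rho)/(2-\rho)\rangle$, if $\xi$ is scalar and $g>0$;*

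*(c) $d=\langle g^2(1-\rho)\rangle$, if $a_j=0$ for $j<0$.*

*In each case $d<d_0$ unless $X$ is Gaussian.*

**Corollary 1.** *Suppose in addition that the filter is fixed and $|\gamma(j)|\sim cj^{-s-1/2}$ with $c>0$. Then*
$$\ell(\hat f)/R_n(d_0)\le(d/d_0)^{2s/(2s+1)}+o_P(1).$$

The estimator also finds structure of a different kind, in which the nonlinearity comes after the filter.

**Theorem 3.** *Let $Y$ satisfy Condition (ii) with i.i.d. scalar Gaussian noise, a fixed filter and $g_Y>0$. Let $X_t=\varphi(Y_t)-E\varphi(Y_t)$, where $\varphi$ is strictly increasing with two bounded continuous derivatives. Then (4.2) holds with $d=\{E\varphi'(Y_0)\}^4\langle g_Y^2\rangle$. This is less than $d_0$ unless $\varphi$ is affine.*

We now show that (b) and (c) are exact. Fix scalar noise $\xi$ as in (ii), with autocovariances $\gamma^\circ$, and fix $Q>0$. Let $\gamma^a$ be the autocovariances of $a*\xi$. Let $\mathcal A_n(M)$ be the set of filters within $\ell^1$ distance $1/\log n$ of the identity filter such that
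$$\sum_j|j|^{2s}\{\gamma^a(j)-\gamma^\circ(j)\}^2\le Q,\qquad\sum_j|j|^{2s}a_j^2\le M.$$
Let $\mathcal A_n^+(M)$ be its subset of causal filters. Pinsker's constant is
$$\mathsf P(d)=\{(2s+1)Q\}^{1/(2s+1)}\Big(\frac{2sd}{s+1}\Big)^{2s/(2s+1)}.$$

**Theorem 4.** *Suppose that $\xi$ has a score with $|||\psi|||<\infty$, and let $J$ be its information spectrum. Put $d=\langle 2g_\xi^2/(1+J)\rangle$. For every $M$,*
$$\limsup_n\ \sup_{a\in\mathcal A_n(M)}E_a\min\{r_n^{-1}\ell(\hat f),M\}\le\mathsf P(d).$$
*Conversely, with the infimum over all estimators, including those that use the law of $\xi$,*
$$\lim_{M\to\infty}\liminf_n\ \inf_{\tilde f}\sup_{a\in\mathcal A_n(M)}E_a\min\{r_n^{-1}\ell(\tilde f),M\}\ge\mathsf P(d).$$
*The same two statements hold for $\mathcal A_n^+(M)$ with $d=\langle g_\xi^2/J\rangle$.*

**Remark 1.** Let $Z_t$ have a density $p$ with finite Fisher information $I$, and put $\chi=-p'/p$. If $X=a*Z$ and $a$ has a summable inverse $c$, integration by parts gives $\psi_t=\sum_uc_{u-t}\chi(Z_u)$. Thus $J(\lambda)=I\operatorname{var}(Z_0)$, which yields Table 1.

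**Remark 2.** Let $\xi_t=m(\xi_{t-1})+Z_t$, with $\sup|m'|<1$ and $m'$ Lipschitz. Suppose that $Z_t$ and $\chi(Z_t)$ have eight moments. After centering, Theorem 4 applies with $\psi_t=\chi(Z_t)-m'(\xi_t)\chi(Z_{t+1})$, and
$$J(\lambda)=I\,g_\xi(\lambda)\big\{|1-e^{-i\lambda}Em'(\xi_0)|^2+\operatorname{var}m'(\xi_0)\big\}.$$
If $m$ is not affine, there is a gain even when the innovations are Gaussian.

**Remark 3.** We do not claim that the constants in Theorem 2(a) and Theorem 3 are optimal. Under Condition (i) alone we claim no strict gain.

## 5 Proofs

The constants $C,c>0$ may change from line to line and do not depend on $n$. All transforms are taken to be centered, which does not affect $\hat c$.

### 5.1 Sample covariances

Let $\mathcal P_i=E(\cdot\mid Z_l,\,l\le i)-E(\cdot\mid Z_l,\,l<i)$. For centered shifts, $\|\mathcal P_iU_j\|_8\le\delta_U(j-i)$. Hence $\|U_0\|_8\le|||U|||$, and
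$$c_{UV}(j)=\sum_iE(\mathcal P_iU_j\,\mathcal P_iV_0),\qquad|E(\mathcal P_iU_j\,\mathcal P_iV_0)|\le\delta_U(j-i)\delta_V(-i). \tag{5.1}$$
Put $U_t^{[r]}=E(U_t\mid Z_{t-r},\dots,Z_{t+r})$. Revealing the other $Z_i$ one at a time gives the first of the bounds
$$\|U_0-U_0^{[r]}\|_8\le\sum_{|j|>r}\delta_U(j),\qquad\delta_{U-U^{[r]}}(j)\le2\min\{\delta_U(j),\|U_0-U_0^{[r]}\|_8\}. \tag{5.2}$$
The second follows from the Jensen and triangle inequalities. Thus $|||U-U^{[r]}|||\to0$ whenever $|||U|||<\infty$.

Proposition 1 of El Machkouri, Volný and Wu (2013) states that, for $p\ge2$ and $W_t=G(Z_{t+\cdot})\in L^p$,
$$\Big\|\sum_{t\in\mathcal T}(W_t-EW_t)\Big\|_p\le(2p|\mathcal T|)^{1/2}\sum_j\|W_j-W_j^{(0)}\|_p.$$
Apply it to $W_t=U_{t+j}V_t$ and use Hölder's inequality. Uniformly in $j$,
$$e^{UV}(j):=N^{-1/2}\sum_{t\in\mathcal T}\{U_{t+j}V_t-c_{UV}(j)\}\quad\text{satisfies}\quad\|e^{UV}(j)\|_4\le C\,|||U|||\,|||V|||. \tag{5.3}$$

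Suppose that $U,V,U',V'$ are centered and depend only on innovations within distance $r$. For $j,l>4r$,
$$E(U_{t+j}V_tU'_{u+l}V'_u)=c_{UU'}(t+j-u-l)\,c_{VV'}(t-u). \tag{5.4}$$
If $|t-u|>2r$, the earliest factor is independent of the rest and both sides vanish. Otherwise the two early factors are independent of the two late ones.

Approximation through (5.2) and (5.3) now gives Bartlett's formula for any centered shifts of finite norm:
$$\operatorname{cov}\{e^{UV}(j),e^{U'V'}(j)\}\to\sum_lc_{UU'}(l)c_{VV'}(l)=\langle g_{UU'}\bar g_{VV'}\rangle\qquad(j,N\to\infty). \tag{5.5}$$

Write $c_{pq}$ for the covariances of the listed transforms, and put
$$\Sigma_{pq,p'q'}=\sum_lc_{pp'}(l)c_{qq'}(l).$$
Let $\iota$ be the unit vector with index $00$ and let $\sigma=\Sigma\iota$, so that $\sigma_{00}=d_0$.

On a block use the inner product $(x,y)_B=|B|^{-1}\sum_{j\in B}x_jy_j$. Write
$$y^{pq}=\sqrt N\hat c_{pq}=\vartheta^{pq}+e^{pq},\qquad\vartheta^{pq}=\sqrt Nc_{pq}.$$
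Let $\Pi_B$ be the projection of $\mathbb R^B$ on the span of the deterministic vectors $\vartheta^{pq}$.

**Lemma 1.** *Under Condition (i), there is a sequence $\Delta$, smaller than every power of $1/D$, with the following property. With probability tending to one, for all $B\subset[1,n/D]$ and all indices up to $D$,*
$$|(e^{pq},e^{p'q'})_B-\Sigma_{pq,p'q'}|\le\Delta,\qquad\|\Pi_Be^{pq}\|_B\le\Delta,\qquad|\hat\sigma_{pq}-\sigma_{pq}|\le\Delta.$$

**Proof.** Each listed transform satisfies $\sum_j(1+|j|)^\kappa\delta_U(j)\le CD^2$. Splitting the sum of the second bound in (5.2) at $|j|=r^{\kappa/2}$ gives $|||U-U^{[r]}|||\le CD^2r^{-\kappa^2/2}$.

Take $r=\lfloor|B|^{1/4}\rfloor$, so that all lags in $B$ exceed $4r$. Let $\tilde e^{pq}$ be the sum (5.3) formed from $(U^p)^{[r]}$ and $(U^q)^{[r]}$. Centering by sample means changes $e^{pq}(j)$ by $O(D^CN^{-1/2})$ in $L^4$. Therefore
$$\|e^{pq}(j)-\tilde e^{pq}(j)\|_4\le D^C|B|^{-c}.$$

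By (5.4), $\tilde e(j)$ and $\tilde e(l)$ are uncorrelated when $|j-l|>4r$. The covariance matrix of $\tilde e(j)$ differs from $\Sigma$ by $O(D^C|B|^{-c})$.

A joint cumulant of four summands vanishes unless the summands are connected through shared innovations. For given lags there are $O(Nr^3)$ connected quadruples. Every fourth cumulant of the $\tilde e$ is therefore $O(D^Cr^3/N)$. It follows that, for deterministic $x$,
$$\operatorname{var}(\tilde e^{pq},\tilde e^{p'q'})_B\le D^C\Big(\frac r{|B|}+\frac{r^3}N\Big),\qquad E(x,\tilde e^{pq})_B^2\le D^C\frac r{|B|}\|x\|_B^2.$$

Let $x$ run through an orthonormal basis of the range of $\Pi_B$. We find that the first two quantities in the lemma have expectation at most $D^C|B|^{-c}$. By (5.1) and (5.3), the third has expectation at most $D^C(j_0^{-\kappa}+j_0N^{-1/2})$.

Finally, $\sum_B|B|^{-c}\le CD^2j_0^{-c}$. Markov's inequality and a union bound give the result with $\Delta=j_0^{-c/2}$, for $c$ small enough. ∎

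### 5.2 The blockwise regression

For a vector $b$ write $y_b=\sum b_{pq}y^{pq}$, and define $\vartheta_b$, $e_b$ and $c_b$ in the same way. Put
$$\mu_B=N\|\gamma\|_B^2,\qquad \ell_B=N\|\hat\gamma-\gamma\|_B^2.$$

**Lemma 2.** *Fix $C_0$. For large $n$, the following hold on the event of Lemma 1. A block that is not retained has $\ell_B=\mu_B\le2d_0/D$. A retained block has $\mu_B\ge d_0/(2D)$ and, for all $|b|\le C_0$,*
$$\ell_B\le N\|\gamma-c_b\|_B^2+b^T\Sigma b+CD^{-2}. \tag{5.6}$$

**Proof.** For $B\subset[1,n/D]$ we have $\|y^{00}\|_B^2=\mu_B+d_0+O\{\Delta(1+\mu_B^{1/2})\}$, which gives the bounds on $\mu_B$. For later blocks, (5.1) gives $\mu_B\le CD^2(n/D)^{-2\kappa}$.

Suppose that $|\beta|$ and $\|\vartheta_\beta\|_B$ are at most a fixed power of $D$. Since $\vartheta_\beta$ lies in the range of $\Pi_B$, Lemma 1 gives
$$\|y_\beta\|_B^2=\|\vartheta_\beta\|_B^2+\beta^T\Sigma\beta+O(D^C\Delta),\qquad(e^{00},y_\beta)_B=\beta^T\hat\sigma+O(D^C\Delta). \tag{5.7}$$

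Let $\mathcal C(\beta)=d_0-2\beta^T\hat\sigma+\|y_\beta\|_B^2$. By (2.1), $\hat\beta=\hat\beta_B$ minimizes $\mathcal C(\beta)+D^{-2}|\beta|^2$. It satisfies $|\hat\beta|\le D^2|\hat\sigma|$ and $\|y_{\hat\beta}\|_B^2\le\hat\beta^T\hat\sigma$. Hence (5.7) applies to $\hat\beta$, and
$$\ell_B=\|e^{00}-y_{\hat\beta}\|_B^2=\mathcal C(\hat\beta)+O(D^C\Delta).$$

Now put $\beta=\iota-b$, so that $\|\vartheta_\beta\|_B^2=N\|\gamma-c_b\|_B^2$. If this is at most $d_0$, then (5.7) gives
$$\mathcal C(\beta)=\|\vartheta_\beta\|_B^2+b^T\Sigma b+O(D^C\Delta),$$
and (5.6) follows by minimality. Otherwise (5.6) follows by comparison with $\mathcal C(0)=d_0$. ∎

**Proof of Theorem 1.** By (5.3), the lags below $j_0$ contribute $O_P(\log n/n)$. The others contribute $2\sum_B|B|\ell_B/N$. Replacing $n$ by $N$ changes (3.1) by a factor $1+o(1)$ and turns it into
$$2\sum_B\frac{|B|}N\,\frac{\mu_Bd}{\mu_B+d}. \tag{5.8}$$

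On a retained block take $b=w\iota$ in (5.6) and minimize over $w$. This gives $\ell_B\le\mu_Bd_0/(\mu_B+d_0)+CD^{-2}$. The first term is at least $c/D$, so the second is relatively negligible. On any other block, $\ell_B=\mu_B\le(1+2/D)\mu_Bd_0/(\mu_B+d_0)$. Summing completes the proof. ∎

For a sequence $x$, possibly depending on $n$, let $t_k(x)=(\sum_{|j|\ge k}|x_j|^2)^{1/2}$. Call $x$ *regular* if $t_k(x)\le C(1+k)^{-s}$. Call it *negligible* if, moreover, $k^st_k(x)\to0$ uniformly in $n$. Regular sequences have $\ell^1$ tails $O(k^{1/2-s})$, and
$$t_k(x*x')\le\|x\|_1t_{k/2}(x')+\|x'\|_1t_{k/2}(x). \tag{5.9}$$
Under (ii), $\delta_\xi$ is negligible, and $\delta_X$ and $\gamma$ are regular.

**Lemma 3.** *Assume Condition (i), and let $\gamma$ be regular. Suppose that for each $\varepsilon>0$ there are bounded deterministic vectors $b=b_n$, supported on a fixed finite set, with*
$$\limsup_n b^T\Sigma b\le d+\varepsilon,\qquad\limsup_{n,k\to\infty}k^{2s}\sum_{j\ge k}\{\gamma(j)-c_b(j)\}^2\le\varepsilon.$$
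*Then (4.2) holds.*

**Proof.** Let $k_n=n^{1/(2s+1)}$. Regularity gives
$$R_n(x)\le Cx^{2s/(2s+1)}r_n,\qquad\sum_B|B|\min(\mu_B,1)/N\le Cr_n.$$
Fix $\eta\in(0,1)$, and put $\varepsilon=\eta^{2s+2}$ and $d'=d+2\varepsilon$. By Lemma 2 with $b=\iota$, every block has $\ell_B\le C$. So the blocks starting below $\eta k_n$ contribute at most $C\eta r_n$.

On a later retained block use $wb$ in (5.6), with $w=\mu_B/(\mu_B+d')$. Then
$$\ell_B\le(1+\eta)\frac{\mu_Bd'}{\mu_B+d'}+(1+\eta^{-1})N\|\gamma-c_b\|_B^2+O(D^{-1})\min(\mu_B,1).$$
The second terms contribute at most $C\eta^{-1}\varepsilon(\eta k_n)^{-2s}=C\eta r_n$. The third terms contribute $o(r_n)$. On the remaining blocks, $\ell_B\le\{1+o(1)\}\mu_Bd'/(\mu_B+d')$.

Finally, $R_n(d')\le R_n(d)+R_n(2\varepsilon)$ by concavity. Let $\eta\to0$. ∎

### 5.3 Transforms with zero mean gradient

**Lemma 4.** *Assume Condition (ii). Let $U_t$ be the centered version of $F(X_{t-r},\dots,X_{t+r})$, where $r$ is fixed, $E\nabla F=0$, and the first two derivatives of $F$ are bounded uniformly in $n$. Let $V$ be another such series or a coordinate of $\xi$. Then $c_{UV}$ is negligible.*

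**Proof.** Put $\bar a_u=\sum_{|l|\le r}|a_{u+l}|$ and $\bar\delta=\bar a*\delta_\xi$. Both are regular, and $\delta_U\le C\bar\delta$. Likewise $\delta_V$ is regular. Let $T_{ij}$ be the $i$th term of $c_{UV}(j)$ in (5.1).

By (5.9), the sum of the terms with $|i|>M$ and $|j-i|>M$ has $t_k\le CM^{1/2-s}k^{-s}$. Since $M$ is arbitrary, it suffices to show that, for each fixed $i$, the sequences $j\mapsto T_{ij}$ and $j\mapsto T_{j+i,j}$ are negligible.

The variable $\mathcal P_iV_0$ has conditional mean zero given $Z_i'$ and all $Z_l$ with $l\ne i$. Hence
$$T_{ij}=E\{(U_j-U_j^{(i)})\mathcal P_iV_0\}.$$
Write $\partial_lF_j$ for the derivative evaluated at $(X_{j-r},\dots,X_{j+r})$. Taylor's formula gives
$$|T_{ij}|\le\sum_{|l|\le r}\sum_u|a_{j+l-u}|\,|E(\partial_lF_j\,W_u)|+C\bar\delta(j-i)^2,\qquad W_u=(\xi_u-\xi_u^{(i)})\mathcal P_iV_0.$$

Each expectation is at most $C\delta_\xi(u-i)$. For fixed $u$ it also tends to zero as $|j|\to\infty$, uniformly in $n$. To see this, use (5.2) to approximate $\partial_lF_j$ in $L^2$ by its conditional expectation given the innovations within $|j|/3$ of $j$. Approximate $W_u$ in $L^2$ by a function of $Z_i'$ and the innovations within $|j|/3$ of $0$. The two approximations are independent, and the first has mean $E\partial_lF=0$.

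Consequently, for every $M'$,
$$|T_{ij}|\le C\sum_{|u-i|>M'}\bar a_{j-u}\delta_\xi(u-i)+o(1)\sum_{|u-i|\le M'}\bar a_{j-u}+C\bar\delta(j-i)^2.$$
The last two sequences are negligible. By (5.9), the first has $t_k\le Ck^{-s}\sum_{|u|>M'}\delta_\xi(u)+o(k^{-s})$. Letting $M'\to\infty$ shows that $j\mapsto T_{ij}$ is negligible.

By stationarity, $T_{j+i,j}=E(\mathcal P_iU_0\,\mathcal P_iV_{-j})$. If $V$ has zero mean gradient, repeat the argument with $U$ and $V$ exchanged. If $V$ is a coordinate of $\xi$, the term is at most $C\delta_\xi(-j-i)$, which is negligible. ∎

**Lemma 5.** *For a fixed series satisfying Condition (i), there is a sequence of elements $U\in\mathcal U_0$ along which $U\to H$ in $L^2$, $g_U\le g+1$, and $\sup|g_{UX}-h_U|\to0$. Here each $h_U$ is real, even and continuous, with $0\le h_U\le g$.*

**Proof.** Choose $V\in\mathcal U_0$ with $\|V-H\|_2\le\varepsilon$. Filter it with the continuous transfer function $K=g_{XV}/(g_V+\varepsilon^2)$. This choice minimizes $\|X-KV\|_2^2+\varepsilon^2\langle|K|^2\rangle$. Comparison with $K=1$ and Pythagoras' theorem give $\|KV-H\|_2^2\le2\varepsilon^2$. Also $g_{KV}\le g$, and
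$$g_{KV,X}=|g_{VX}|^2/(g_V+\varepsilon^2)\in[0,g].$$
Approximate $K$ uniformly by trigonometric polynomials with real coefficients, and let $\varepsilon\to0$. ∎

Along this sequence $g_U$ and $g_{UX}$ are bounded. By the Cauchy–Schwarz inequality they converge to $\rho g$ in $L^1$.

**Proof of Proposition 1.** For every $F\in\mathcal F$, the centered version of $F(X)-\sum_l(E\partial_lF)X_l$ belongs to $\mathcal U_0$. Thus $H=0$ if and only if
$$\operatorname{cov}\{F(X),X_t\}=\sum_l\gamma(t-l)E\partial_lF\qquad\text{for all }F\in\mathcal F\text{ and all }t.$$
Gaussian series satisfy this identity. Conversely, take $F=e^{i\omega\cdot x}$ and use continuity in $\omega$. Each finite-dimensional characteristic function $\phi$ then satisfies $\nabla\phi=-\Gamma\omega\phi$, where $\Gamma$ is the covariance matrix. So $X$ is Gaussian.

Now let $\psi$ be the score. Let $L_0^2$ be the space of centered square-integrable functions of $X$. The centered elements of $\mathcal F$ are dense in it. The map
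$$U\mapsto U-\sum_lE(U\psi_l)X_l$$
is bounded on $L_0^2$, because $g$ and $g_\psi$ are bounded. By (4.1) it sends the centered elements of $\mathcal F$ into $\mathcal U_0$. It also fixes every variable orthogonal to all the $\psi_l$.

Since $\mathcal U_0$ is itself orthogonal to the $\psi_l$, its closure is their orthogonal complement. Hence $X-H$ is the linear projection of $X$ on $\psi$, and $(1-\rho)g=|g_{X\psi}|^2/g_\psi=1/g_\psi$. ∎

**Proof of Theorem 2.** Take $U=F(X)-EF(X)$ far along the sequence of Lemma 5. If the filter varies with $n$, choose $F$ for the limiting series and replace it by $F-\sum_l(E_n\partial_lF)x_l$. Lemma 4 then applies. The covariances converge and are uniformly summable, so all the spectra below converge uniformly as $n\to\infty$.

We verify the hypotheses of Lemma 3. The space $\mathcal F$ is closed under finite filtering and $\hat c$ is bilinear, so each statistic below equals $b^T\hat c$ for an admissible $b$. Its variance $b^T\Sigma b$ is read from (5.5). The arrows denote limits along the sequence of Lemma 5.

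(a) Use $\hat c_{XX}-\hat c_{UU}$. Then $\gamma-c_b=c_{UU}$ is negligible by Lemma 4, and
$$b^T\Sigma b=\langle g^2-2|g_{UX}|^2+g_U^2\rangle\to\langle g^2(1-\rho^2)\rangle.$$

(b) Choose a real even trigonometric polynomial $P$ uniformly close to $1/(2-h_U/g)$. Put $V=P(X-U)$ and use $\hat c_{VX}+\hat c_{XV}$. Then
$$b^T\Sigma b=2\langle g_Vg+\operatorname{Re}g_{VX}^2\rangle\to2\Big\langle g^2\,\frac{(1-\rho)+(1-\rho)^2}{(2-\rho)^2}\Big\rangle=\Big\langle\frac{2g^2(1-\rho)}{2-\rho}\Big\rangle.$$

Let $A=\sum_ja_je^{-ij\lambda}$ and $R=g_{U\xi}$, so that $g=g_\xi A\bar A$ and $g_{UX}=R\bar A$. The sequence $\gamma-c_b$ consists of the Fourier coefficients of
$$(1-2P)g_\xi A\bar A+PR\bar A+P\bar RA. \tag{5.10}$$
The coefficients of $A$ are regular. Those of $P$ and $g_\xi$ are negligible, and so are those of $R$, by Lemma 4.

Split each factor into a low part, with indices $|j|<k/4$, and a high part. A product of low parts has no coefficients at $|j|\ge k$. Each high part is $O(k^{-s})$ in $L^2$ and $o(1)$ uniformly. Up to $o(k^{-s})$, therefore, only the terms linear in the high part of $A$ or $\bar A$ contribute to $t_k$. In (5.10) the high part of $\bar A$ is multiplied by
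$$(1-2P)g_\xi A+PR=\{g-P(2g-g_{UX})\}/\bar A,$$
and that of $A$ by the conjugate.

Since $g>0$, $|A|$ is bounded away from zero. The choice of $U$ and $P$ therefore makes this multiplier uniformly as small as we wish. So $\limsup k^st_k(\gamma-c_b)$ can be made arbitrarily small.

(c) Use $\hat c_{X-U,X}$. Then $b^T\Sigma b=\langle g_{X-U}\,g\rangle\to\langle g^2(1-\rho)\rangle$. By causality,
$$\gamma(j)-c_b(j)=c_{UX}(j)=\sum_{i\ge0}a_i^Tc_{U\xi}(j+i).$$
Its $\ell^2$ norm over $j\ge k$ is at most $\|a\|_1t_k(c_{U\xi})$, which is $o(k^{-s})$ by Lemma 4.

The strict inequalities follow from Proposition 1. ∎

**Proof of Corollary 1.** A Riemann sum in (5.8) gives $R_n(d)\sim C_1(d/n)^{2s/(2s+1)}$ for $d>0$, with $C_1>0$ independent of $d$. Also $R_n(0)=0$. Apply Theorem 2. ∎

**Proof of Theorem 3.** We have $\delta_X(j)\le C|a_j|$, so (i) holds and $\gamma$ is regular. Put $c_1=E\varphi'(Y_0)>0$. In this proof, define $\mathcal U_0$ through derivatives with respect to $Y$.

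The series $X$ and $Y$ generate the same $\sigma$-field. The score $\psi$ of $Y$ is $Y$ filtered by $1/g_Y$. Repeat the proof of Proposition 1 with the map $U\mapsto U-c_1^{-1}\sum_lE(U\psi_l)X_l$. It shows that the closure of $\mathcal U_0$ is the orthogonal complement of the $Y_l$. Thus $H=X-c_1Y$.

Take $U$ as in Lemma 5, whose proof is unchanged, and use $\hat c_{X-U,X-U}$. Its variance $\langle g_{X-U}^2\rangle$ tends to $c_1^4\langle g_Y^2\rangle$. Since $U$ is uncorrelated with $Y$,
$$\gamma-c_b=c_{UH}+c_{HU}-c_{UU}.$$
Both $U$ and $H$ are smooth functions of $Y$ with zero mean gradient. Lemma 4, applied to $Y$, shows that this sequence is negligible, and Lemma 3 gives (4.2). Finally, $g=c_1^2g_Y+g_H$, and $H=0$ only if $\varphi$ is affine. ∎

### 5.4 The minimax constant

**Proof of Theorem 4.** In this proof $g=g_\xi$. It is positive because $gg_\psi\ge1$. Define $k$ by
$$\frac{2sd\,k^{2s+1}}{(s+1)(2s+1)n}=Q,\qquad\text{so that}\qquad\frac{2sdk}{(s+1)n}=\mathsf P(d)\,r_n. \tag{5.11}$$

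*Upper bound.* Along any sequence of filters in the class, Theorem 2(b) or (c) applies with limiting series $\xi$. By Proposition 1 it gives (4.2) with the stated $d$.

Bound $R_n(d)$ by using the blockwise maxima of the weights $\{1-(j/k)^s\}_+$. Since $\sum_{j\ge j_0}j^{2s}\gamma^\circ(j)^2\to0$, the squared bias is at most $\{Q+o(1)\}k^{-2s}$. The variance is $\{2+o(1)\}(dk/n)\int_0^1(1-x^s)^2dx$. By (5.11) their sum is $\{\mathsf P(d)+o(1)\}r_n$. The sequence of filters was arbitrary, so the upper bound follows.

*The prior.* Put $\alpha=1/2$ in the two-sided case and $\alpha=1$ in the causal case. Let
$$\mathcal I=\{\alpha^2+(1-\alpha)^2\}J+2\alpha(1-\alpha),$$
so that $d=\langle g^2/\mathcal I\rangle$ in both cases.

Fix a small $\varepsilon>0$. Choose real even trigonometric polynomials $W$ and $P$ uniformly close to $\mathcal I^{-1/2}$ and $g\mathcal I^{-1/2}$, so close that each of
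$$\langle gWP\rangle,\quad\langle W^2P^2\mathcal I\rangle,\quad\langle P^2\rangle,\quad\langle g^2W^2\rangle$$
lies between $(1-\varepsilon)d$ and $(1+\varepsilon)d$. From now on define $k$ by the first equation in (5.11), with $(1-2\varepsilon)Q$ in place of $Q$.

For $\varepsilon k\le j\le(1-\varepsilon)k$, let
$$\theta_j=\tau_j\zeta_j,\qquad\tau_j^2=\{(k/j)^s-1\}/n.$$
Here the $\zeta_j$ are i.i.d. and centered, with variance at most one. Their density is smooth and compactly supported, with Fisher information at most $1+\varepsilon$. Let $\pi$ be the density of $\theta$. The filter has transfer function
$$A_\theta(\lambda)=1+W(\lambda)\sum_j\theta_j\{\alpha e^{-ij\lambda}+(1-\alpha)e^{ij\lambda}\}.$$
For $\alpha=1$ and large $n$ it is causal. Its $\ell^1$ distance from the identity is $O(k/\sqrt n)=O(n^{-c})$. Also $\sum|j|^{2s}a_j^2\le C_\varepsilon$.

*The prior concentrates on the class.* The spectrum changes by
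$$2gW\sum_j\theta_j\cos j\lambda+g|A_\theta-1|^2. \tag{5.12}$$
By (5.1), the coefficients of $g$ are summable with weight $(1+|i|)^s$. So are the coefficients $u_i$ of $gW$. The polynomial $|A_\theta-1|^2$ has degree $O(k)$ and $L^2$ norm $o(k^{-s})$. Hence the second term of (5.12) has Sobolev norm $o(1)$.

The squared Sobolev norm of the first term is
$$\Lambda=\Big\|\sum_jj^s\theta_jx_j\Big\|_{\ell^2}^2,\qquad x_j(l)=(|l|/j)^s(u_{l-j}+u_{l+j}).$$
Dominated convergence gives $\|x_j\|^2\to2\langle g^2W^2\rangle$. By Young's inequality, the Gram matrix of the $x_j$ has bounded operator norm. Since $j^{2s}\tau_j^2=O(1/k)$, we obtain
$$E\Lambda\le(1+\varepsilon)(1-2\varepsilon)Q+o(1),\qquad\operatorname{var}\Lambda=O(1/k).$$
For $M\ge C_\varepsilon$, the filter therefore lies in the class with prior probability tending to one.

All the autocovariance sequences $\gamma^\theta$ lie in an $\ell^2$ ball of radius $C_\varepsilon r_n^{1/2}$ about $\gamma^\circ$. Projecting an estimator on this ball decreases its loss and makes the loss at most $4C_\varepsilon^2r_n$. For large $M$ the truncation is then inactive, and the filters outside the class contribute $o(r_n)$. It remains to bound the Bayes risk of bounded estimators.

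*The information in one direction.* Fix $l$ with $2\varepsilon k\le l\le(1-2\varepsilon)k$. Let $\partial$ denote differentiation in $\theta$ along the vector $(p_{l-j})_j$, where the $p_i$ are the coefficients of $P$. Let $V$ be $\xi$ filtered by $WP$. Then
$$\partial X_t=\alpha V_{t-l}+(1-\alpha)V_{t+l}=:\dot X_t,\qquad\partial\gamma^\theta(l)=\langle gWP\rangle+o(1),$$
uniformly in $l$ and $\theta$.

Let $c_i$ be the coefficients of $1/A_\theta$, and put $\psi_t^\theta=\sum_uc_{u-t}\psi_u$. On functions of $X$, the operator $\sum_uc_{u-t}\,\partial/\partial\xi_u$ acts as $\partial/\partial X_t$. Let $T=T(X_1,\dots,X_n)$ be smooth and bounded with bounded gradient. The product $T\dot X_t$ involves finitely many $\xi_u$. Applying (4.1) to it and summing over $t$ gives
$$\partial E_\theta T=\sum_{t=1}^nE_\theta(\dot X_t\,\partial_tT)=E_\theta(TS),\qquad S=\sum_{t=1}^n\{\psi_t^\theta\dot X_t-E_\theta\psi_t^\theta\dot X_t\}. \tag{5.13}$$

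We have $|||\psi^\theta-\psi|||\to0$ uniformly, and $l=o(n)$. By (5.3), with sums over $1\le t\le n$, the variable $n^{-1/2}S$ differs by $o(1)$ in $L^2$ from
$$\alpha e^{\psi V}(l)+(1-\alpha)e^{V\psi}(l).$$
Now $g_Vg_\psi=W^2P^2J$ and $g_{\psi V}=WP$. So (5.5) yields
$$E_\theta S^2=n\{\langle W^2P^2\mathcal I\rangle+o(1)\}.$$

*The Bayes risk.* Put $S'=S+\partial\log\pi$, and let $E$ include the prior. Integrating (5.13) by parts in $\theta$ gives $E(TS')=0$ for all smooth $T$ as above. Hence $E(S'\mid X_1,\dots,X_n)=0$. Since $E_\theta S=0$, every bounded estimator $T$ satisfies
$$E[\{T-\gamma^\theta(l)\}S']=E\,\partial\gamma^\theta(l).$$
Moreover,
$$ES'^2\le\{1+o(1)\}\big\{n\langle W^2P^2\mathcal I\rangle+(1+\varepsilon)\langle P^2\rangle\tau_l^{-2}\big\}.$$
The Cauchy–Schwarz inequality now gives, for large $n$ and an absolute constant $C$,
$$E\{T-\gamma^\theta(l)\}^2\ge\frac{(1-C\varepsilon)d}{n+\tau_l^{-2}}=(1-C\varepsilon)\frac dn\{1-(l/k)^s\}.$$

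Sum over the lags $\pm l$ and divide by $r_n$. Let $n\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$. By (5.11) the resulting lower bound is $\mathsf P(d)$. ∎
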